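# Universal Gradient-Variation Online Learning with the Harmonic Mean of the Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under generalized smoothness, the Hessian of a loss is bounded by a link function of its gradient norm. Xie, Zhao and Zhou (2024) gave a universal algorithm for such losses. Its regret depends on the largest value of the link along the trajectory and on the largest gradient variation over the domain. We replace the first quantity by a *harmonic mean* of the link, which grows at most linearly with the gradient scale for every link. We replace the second by the variation at the comparator. Our algorithm covers convex, strongly convex and exp-concave losses with one gradient per round, and its only input is the domain. The bounds do not depend on the horizon, and the convex bound has no logarithmic factor. For every link, matching lower bounds show that the harmonic mean is the right quantity for convex and strongly convex losses. These guarantees use convexity and smoothness in a neighborhood of the comparator. Under exactly the assumptions of Xie et al., a second tuning removes their extra logarithms and answers their two open questions, on one-gradient feedback and on exp-concavity.

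## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$ and then pays $f_t(x_t)$ for a convex loss $f_t$. Its regret against $u\in\mathcal X$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
For smooth losses, the horizon in the classical regret bounds can be replaced by the *gradient variation* (Chiang et al., 2012). We use two versions of it:
$$V_T(u)=\sum_{t=2}^T\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2\ \le\ V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

A single smoothness constant describes exponential, logarithmic and rational losses poorly. Generalized smoothness (Zhang et al., 2020; Li et al., 2023) asks instead that $\|\nabla^2f_t(x)\|\le\ell_t(\|\nabla f_t(x)\|)$ for a nondecreasing link $\ell_t$. Xie et al. (2024) brought this condition to online learning. Their main result (Theorem 4) is a *universal* algorithm, meaning one that is not told the curvature of the losses. With the smoothness term of its base-learners displayed, its regret is
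$$O\big(D\sqrt{V_T}\,\Lambda+\hat LD^2\big)\qquad\text{and}\qquad O\Big(\frac{\hat G^2}{\lambda}(\log V_T+\Lambda^2)+\hat LD^2\Big)$$
for convex and $\lambda$-strongly convex losses, respectively. Here $\hat G$ and $\hat L$ are the largest values of $\|\nabla f_t\|$ and $\ell_t(2\|\nabla f_t\|)$ on the trajectory, and $\Lambda=\log(B+\log T)$ for a loss scale $B$. The algorithm queries gradients at order $\log T$ points per round, as well as function values and links. The authors leave one-gradient feedback and exp-concave losses open. They attribute the dependence on $\hat L$ to the adversary's freedom to change the loss.

For a fast-growing link, one large gradient makes $\hat L$ enormous. This raises the question: *how much of the link function does an online learner have to pay for?*

We show that a harmonic mean suffices. To state the result simply, suppose that the losses are convex on $\mathbb R^d$ with a common link $\ell$. Suppose also that their gradient norms are at most $G$ on $\mathcal X$ and at most $G_\star\le G$ at $u$. Put
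$$\bar L=\Big(\frac1G\int_{G_\star}^{G_\star+G}\frac{dv}{\ell(v)}\Big)^{-1},\qquad R=D\sqrt{V_T(u)}+\bar LD^2+GD. \tag{1}$$
Our algorithm knows only the domain and observes only $\nabla f_t(x_t)$. Up to numerical constants, its regret is
$$R\quad\text{(convex)},\qquad\quad \kappa\log(1+R/\kappa)\quad\text{(strongly convex or exp-concave)},$$
where $\kappa=G^2/\lambda+GD$ for $\lambda$-strongly convex losses and $\kappa=d(1/\alpha+GD)$ for $\alpha$-exp-concave losses. The table compares the orders of the two smoothness measures for $G_\star\le1$ and large $G$.

| Link $\ell(s)$ | $\ell(2G)$, as in Xie et al. | Harmonic mean $\bar L$ |
|---|---|---|
| $1+s$ | $G$ | $G/\log G$ |
| $1+s^p$, fixed $p>1$ | $G^p$ | $G$ |
| $e^s$ | $e^{2G}$ | $G$ |

The dependence on $\bar L$ cannot be improved. For every link, in the regime where $\bar LD^2$ dominates $GD$, the minimax convex regret under the constraint $V_T(u)\le V$ is $\Theta(D\sqrt V+\bar LD^2)$. For strongly convex losses, both the variation and $\bar L$ must appear inside the logarithm.

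If the losses are convex and smooth only on $\mathcal X$, another tuning gives bounds for all three classes in terms of $V_T$ and $\hat L$. It also uses one gradient per round and has no factor $\Lambda$.

Section 2 introduces the harmonic mean and states the lower bounds. Section 3 presents the algorithm and the main theorem, and Section 4 gives an application. Appendix A discusses related work. Appendices B–D contain the proofs.

## 2 Generalized Smoothness at the Comparator

This section fixes the assumptions, explains how the harmonic mean enters the analysis, and shows that it is unavoidable.

### 2.1 Problem Setup: Assumptions and the Harmonic Mean

Norms are Euclidean or spectral, and $\|x\|_M^2=x^\top Mx$. In our own bounds, $O(\cdot)$ hides only numerical constants. A *link* is a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$. A function $f$ is *$\ell$-smooth* on a set if it is twice differentiable in a neighborhood of the set and $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ on the set.

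**Assumption 1 (domain).** The set $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $D$.

**Assumption 2 (losses).** Each $f_t$ is convex and $\ell_t$-smooth on $\mathcal X$.

**Definition 1 (harmonic mean).** For $a\ge0$ and $s>0$, let
$$r_a(s)=\int_0^s\frac{dv}{\ell(a+v)},\qquad \bar\ell(a,s)=\frac{s}{r_a(s)},\qquad\bar\ell(a,0)=\ell(a).$$

The function $r_a$ is increasing and concave, and $r_a(0)=0$. It follows that $\bar\ell$ is nondecreasing in $s$. It is also nondecreasing in $a$, and
$$\bar\ell(a,s)\le\ell(a+s),\qquad \bar\ell(a,cs)\le c\,\bar\ell(a,s)\quad\text{for }c\ge1. \tag{2}$$
Thus the harmonic mean grows at most linearly in $s$, whatever the link.

**Definition 2 (margin).** A comparator $u\in\mathcal X$ has *margin* $\rho\in(0,\infty]$ if each $f_t$ is convex and $\ell_t$-smooth on a convex set containing $\mathcal X$ and the open ball of radius $\rho$ around $u$. We also assign margin $\infty$ to every $u$ if each $f_t$ is convex and $\ell_t$-smooth on an open convex set containing $\mathcal X$ and tends to $+\infty$ at the boundary of that set.

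The second case is the setting of Li et al. (2023). Under Assumption 2 alone, an interior point of $\mathcal X$ has margin equal to its distance from the boundary.

Write $g_t=\nabla f_t(x_t)$ and $\hat G=\max_{t\le T}\|g_t\|$. We assume $\hat G>0$, since otherwise the regret is nonpositive. For a comparator with margin $\rho$, define
$$s_t=\|g_t-\nabla f_t(u)\|,\qquad L_T(u)=\max_{t\le T}\ \max\Big\{\bar\ell_t\big(\|\nabla f_t(u)\|,s_t\big),\ \frac{s_t}{\rho}\Big\}. \tag{3}$$
In the setting of (1), we have $\rho=\infty$ and $s_t\le2G$, so $L_T(u)\le2\bar L$ by (2).

### 2.2 Exploiting Smoothness at the Comparator

The harmonic mean acts as a Lipschitz constant for the gradient around a given point.

**Lemma 1.** Let $f$ be $\ell$-smooth on the segment $[u,w]$, let $a=\|\nabla f(u)\|$, and let $s>0$. If $\|w-u\|\le s/\bar\ell(a,s)$, then $\|\nabla f(w)-\nabla f(u)\|\le\bar\ell(a,s)\|w-u\|$.

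Linearizing the regret discards the Bregman divergences
$$N_t=f_t(u)-f_t(x_t)-\langle g_t,u-x_t\rangle\ge0 .$$
These control the distance between $g_t$ and the gradient at the comparator.

**Lemma 2.** If $u$ has a margin, then $s_t^2\le2L_T(u)N_t$ for all $t\le T$.

The two lemmas are versions of inequalities that Tyurin (2025) used for offline gradient descent. We prove them in Appendix B.1. The proof of Lemma 2 uses smoothness only on a segment starting at $u$. At the learner's own point it uses convexity alone.

### 2.3 Lower Bounds for Convex and Strongly Convex Functions

Let $\mathcal C(\ell,G_\star,G,V)$ be the class of problems, of any dimension and horizon, that satisfy Assumption 1 and the following conditions:

- The losses are convex and $\ell$-smooth on $\mathbb R^d$, with gradient norms at most $G$ on $\mathcal X$.
- Some best fixed decision $u$ has $\max_t\|\nabla f_t(u)\|\le G_\star$ and $V_T(u)\le V$.

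As in (1), put $\bar L=\bar\ell(G_\star,G)$.

**Theorem 1 (convex functions).** Let $\ell$ be any link, $0<G_\star\le G/2$, $V\ge0$ and $\bar LD\ge16G$. Every algorithm, even a randomized one that sees all of $f_t$ after round $t$, has expected regret at least
$$\max\big\{D\sqrt{V/8},\ \bar LD^2/512\big\}$$
on some problem in $\mathcal C(\ell,G_\star,G,V)$.

**Theorem 2 (strongly convex functions).** Let $\ell$ be any link and $0<\lambda\le\min\{\ell(0)/2,\ G/(2D)\}$. Consider a deterministic algorithm that observes only $g_t$ in round $t$.

1. On some $\lambda$-strongly convex problem in $\mathcal C(\ell,0,G,0)$, its regret is at least $\dfrac{G^2}{64\lambda}\log\dfrac{\lambda\bar LD^2}{128G^2}$, where $\bar L=\bar\ell(0,G)$.
2. On some $\lambda$-strongly convex problem in $\mathcal C(\ell,G,G,V)$, its regret is at least $\dfrac{G^2}{32\lambda}\log\Big(1+\dfrac{\lambda^2D^2V}{G^4}\Big)$.

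The terms involving $V$ are forms of classical lower bounds (Abernethy et al., 2008), included for completeness. Our contribution is the terms involving $\bar L$.

## 3 Universal Online Learning with One Gradient per Round

We now construct an algorithm that attains these rates without knowing the curvature, the link or the gradient scale.

### 3.1 Review of Existing Techniques

MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) run an expert for each learning rate on a quadratic surrogate loss. All experts can then share one gradient. Clipping (Cutkosky, 2019) and a moving range of learning rates remove the need for a gradient bound (Mhammedi et al., 2019; van Erven et al., 2021). Optimistic methods such as that of Chen et al. (2021) depend on prediction errors, which for us are the differences $g_t-g_{t-1}$.

Under global smoothness, there are two ways to convert these differences into gradient variation. Yan et al. (2024) use the divergences $N_t$. Yu and Zhao (2026) add a multiple of $x_t-x_{t-1}$ to the gradient, which produces a negative movement term. We use both ideas.

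### 3.2 Key Challenges and Main Ideas

The quantity $L_T(u)$ depends on gradients at an unknown point, so it cannot be used to set a step size. Our ensemble instead satisfies an inequality for all scales $k$ at once. The scale is chosen in the analysis.

A normalized prior over scales would introduce an iterated logarithm and an initial scale parameter. We give the expert of scale $k$ an initial weight of $k$, and we start it when the accumulated prediction error reaches order $k$. The total weight is then comparable to the largest active scale $K$. Competing with scale $k$ costs $O(k+k\log(K/k))$. At the top scale the logarithm disappears, which gives the convex bound.

For exp-concave losses, curvature controls $\langle g_t,x_t-u\rangle^2$, while optimism produces $\langle g_t-g_{t-1},x_t-u\rangle^2$. The mismatch is a movement term, which we cancel with the correction of Yu and Zhao. We put this correction into the optimism as well, so it does not enlarge the prediction error. The optimism then depends on the decision. We resolve the circularity by making the decision the gradient of a concave function of the optimism.

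### 3.3 A Lipschitz-Adaptive Optimistic Ensemble

We describe the algorithm for $D=1$. In general it is run on the losses $x\mapsto f_t(Dx)$ over $\mathcal X/D$. Set $x_0=g_0=0$ and
$$v_t=g_t-g_{t-1},\qquad B_t=\max_{j\le t}\|v_j\|,\qquad S_t=\Big(\sum_{j\le t}\|v_j\|^2\Big)^{1/2},\qquad \tilde v_t=\frac{B_{t-1}}{B_t}v_t,$$
with $B_0=S_0=0$ and $0/0=0$. Let $K_t$ be the largest element of $2^{\mathbb Z}\cup\{0\}$ that is at most $8S_{t-1}$.

An expert $i$ has a scale $k_i\in2^{\mathbb Z}$ and one of two types. Its surrogate matrix is
$$M_{t,i}=\|\tilde v_t\|^2I\quad\text{(type 1)},\qquad M_{t,i}=d\,\tilde v_t\tilde v_t^\top\quad\text{(type 2)}.$$
The active set is $\mathcal A_t=\{i:4B_{t-1}\le k_i\le K_t\}$. If $S_{t-1}>0$, it is nonempty, because $K_t>4S_{t-1}\ge4B_{t-1}$.

Each expert keeps a quadratic $F_{t,i}$ with Hessian $A_{t,i}$. Until its first update, $F_{t,i}(y)=k_i\|y\|^2/2$. For $h\in\mathbb R^d$, let
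$$m_{t,i}(h)=\min_{y\in\mathcal X}\{F_{t,i}(y)+\langle h,y\rangle\},$$
with minimizer $y_{t,i}(h)$. Let $\Theta_t(h)$ be the unique real $\theta$ for which
$$\sum_{i\in\mathcal A_t}k_iw_i=4K_t,\qquad\text{where } w_i=\exp\big((\theta-m_{t,i}(h))/k_i\big). \tag{4}$$

**Lemma 3.** The function $\Theta_t$ is concave and differentiable, and
$$\nabla\Theta_t(h)=\frac{\sum_{i\in\mathcal A_t}w_i\,y_{t,i}(h)}{\sum_{i\in\mathcal A_t}w_i}\in\mathcal X.$$

> **Algorithm 1.** The movement weights $0=\gamma_0\le\gamma_1\le\gamma_2\le\cdots$ may depend on earlier rounds. We require $\gamma_t>0$ whenever $S_{t-1}>0$. In round $t$:
>
> 1. If $S_{t-1}=0$, set $h_t=x_t=0$. Otherwise set
> $$h_t=\arg\max_{h\in\mathbb R^d}\Big\{\Theta_t(h)-\langle h,x_{t-1}\rangle-\frac{\|h-g_{t-1}\|^2}{2\gamma_t}\Big\},\qquad x_t=\nabla\Theta_t(h_t).$$
> 2. Play $x_t$, observe $g_t$, and put $z_t=h_t+\tilde v_t$.
> 3. For each $i\in\mathcal A_t$, put $\nu_{t,i}=\tilde v_t^\top A_{t,i}^{-1}\tilde v_t$ and
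> $$F_{t+1,i}(y)=F_{t,i}(y)+\langle z_t,y-x_t\rangle+\frac2{k_i}\|y-x_t\|_{M_{t,i}}^2+\nu_{t,i}.$$

In every round, Step 1 gives
$$h_t=g_{t-1}+\gamma_t(x_t-x_{t-1}). \tag{5}$$
Since $S_t\le\sqrt t\,B_t$, only $O(\log(2t))$ experts are active. Step 1 is a strongly concave maximization that needs no access to the losses. We assume that it is solved exactly.

To state the guarantee, define
$$Q_1=\sum_{t=1}^T\|v_t\|^2\|x_t-u\|^2,\qquad Q_2=d\sum_{t=1}^T\langle v_t,x_t-u\rangle^2,$$
$$P=\sum_{t=1}^T\gamma_t\|x_t-x_{t-1}\|^2,\qquad E=\sum_{t=1}^T(\gamma_t-\gamma_{t-1})\|x_{t-1}-u\|^2\le\gamma_T .$$

**Theorem 3.** Let $D=1$. For any vectors $g_1,\dots,g_T$, not all zero, and any $u\in\mathcal X$,
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle+\frac{P-E}2\le
\begin{cases}65S_T,&\\ 15k+4k\log(1+8S_T/k)+2Q_1/k&\text{for all }k\ge4B_T,\\ 15k+4k\log(1+8S_T/k)+2Q_2/k&\text{for all }k\ge4\sqrt d\,B_T.\end{cases}$$

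### 3.4 Overall Algorithm and Regret Guarantees

It remains to choose the movement weights. Let $G_t=\max_{j\le t}\|g_j\|$ and $\hat L_t=\max_{j\le t}\ell_j(2\|g_j\|)$, with $G_0=\hat L_0=0$. In the normalization $D=1$, we consider three tunings:
$$\text{(a) }\gamma_t=G_{t-1},\qquad\text{(b) }\gamma_t=G_{t-1}+\hat L_{t-1},\qquad\text{(c) }\gamma_t=S_{t-1}.$$
Only (b) queries the links. Put $\Psi_\kappa(R)=\kappa\log(1+R/\kappa)$ and $\Psi_\infty(R)=R$, and let
$$\kappa=\begin{cases}\infty&\text{for convex losses},\\ \hat G^2/\lambda+\hat GD&\text{for $\lambda$-strongly convex losses},\\ d(1/\alpha+\hat GD)&\text{for $\alpha$-exp-concave losses}.\end{cases} \tag{6}$$
Strong convexity and exp-concavity (concavity of $e^{-\alpha f_t}$) are required only on $\mathcal X$.

**Theorem 4 (main result).** Under Assumptions 1–2, Algorithm 1 with tuning (a) satisfies
$$\mathrm{Reg}_T(u)\le O\big(\Psi_\kappa(R_T(u))\big),\qquad R_T(u)=D\sqrt{V_T(u)}+L_T(u)D^2+\hat GD .$$
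This holds simultaneously for the three classes in (6), all $T$, and all $u$ with a margin. For strongly convex losses, it also holds with
$$\kappa=\Delta^2/\lambda+L_T(u)D^2+\hat GD,\qquad \Delta=\max_{2\le t\le T}\|\nabla f_t(u)-\nabla f_{t-1}(u)\|. \tag{7}$$

The convex bound matches Theorem 1. The strongly convex bound matches the first part of Theorem 2 once $\bar LD^2\ge256G^2/\lambda$. Its dependence on the variation matches the second part once $D\sqrt V\ge G^2/\lambda$.

The next theorem needs no margin.

**Theorem 5.** Under Assumptions 1–2, let $\hat R=D\sqrt{V_T}+\hat L_TD^2+\hat GD$. The following hold for all $T$ and all $u\in\mathcal X$.

1. Tuning (b) gives $\mathrm{Reg}_T(u)\le O(\Psi_\kappa(\hat R)+\hat L_TD^2)$ for the three classes in (6).
2. Tuning (c) gives $\mathrm{Reg}_T(u)\le O(\Psi_\kappa(\hat R))$ for convex and strongly convex losses. For these two classes it also retains the bounds of Theorem 4.

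Part 1 answers both questions of Xie et al. within their model, which allows link queries. It needs no function values, no lower bound on the losses, no horizon and no initial scale. Part 2 shows that link queries are unnecessary for the two classes they treat. It also makes the strongly convex regret logarithmic in $\hat L_T$. As in their work, $\hat G$ and $\hat L_T$ refer to the algorithm's own trajectory.

**Remark 1.** Since $S_T\le2\hat G\sqrt T$, Lemma 4 in Appendix C.3 shows that tuning (a) also has regret $O(\Psi_\kappa(\hat GD\sqrt T))$ without any smoothness. The usual worst-case rates are therefore preserved.

## 4 Application: The Stochastically Extended Adversarial Model

In the model of Sachs et al. (2022), $f_t$ is drawn from a distribution that may depend on the past. Fix a deterministic comparator $u$, let $\mu_t=\mathbb E[\nabla f_t(u)\mid\text{past}]$, and define
$$\sigma^2=\sum_{t=1}^T\mathbb E\|\nabla f_t(u)-\mu_t\|^2,\qquad\Sigma^2=\sum_{t=2}^T\mathbb E\|\mu_t-\mu_{t-1}\|^2 .$$

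**Corollary 1.** Suppose that the hypotheses of Theorem 4 hold almost surely and that $\mathbb E\,\mathrm{Reg}_T(u)$ exists. With $\bar\kappa=\mathbb E\kappa$, tuning (a) satisfies
$$\mathbb E\,\mathrm{Reg}_T(u)\le O\Big(\Psi_{\bar\kappa}\big(D\sqrt{\sigma^2+\Sigma^2}+D^2\,\mathbb EL_T(u)+D\,\mathbb E\hat G\big)\Big).$$

Corollary 1 of Xie et al. measures noise by a supremum over $\mathcal X$ inside the expectation. Against a fixed comparator, our bound needs the variance at that point only. It also covers exp-concave losses.

## 5 Conclusion

When variation is measured at the comparator, the cost of generalized smoothness is the harmonic mean of the link. One algorithm attains this cost for three curvature classes with one gradient per round.

The lower bounds concern the budget $V_T(u)$, and we make no optimality claim under the stronger budget $V_T$. We have also not shown that the margin term in (3) is necessary, or that the exp-concave bound is sharp in every parameter. A cheaper implementation of Step 1 would be useful.

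## Appendix A: Related Work

### A.1 Gradient-Variation Online Learning

Universal gradient-variation bounds under global smoothness were developed by Yan et al. (2023, 2024) and Zhao et al. (2025). Yu and Zhao (2026) obtain the orders $\sqrt{V_T}$, $\log V_T$ and $d\log V_T$ with one gradient per round and smoothness on $\mathcal X$ alone. Their algorithm uses a gradient bound $G$ and the horizon. Given $G$, it applies to generalized smooth losses with smoothness constant $\ell(G)$. Zhao et al. (2026) obtain bounds in terms of $V_T(u)$ for globally smooth convex losses on unbounded domains.

### A.2 Generalized Smoothness

Zhang et al. (2020) introduced affine links, and Li et al. (2023) introduced general ones. Tyurin (2025) showed that an integral of $1/\ell$ gives an effective step size for offline gradient descent, and proved corresponding gradient inequalities. That step size is computed from the link at the current iterate. Our harmonic mean is anchored at an unknown comparator and appears only in the analysis.

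### A.3 Lipschitz-Adaptive Algorithms

Besides the ensembles in Section 3.1, Asgari (2026) and Yang et al. (2026) adapt to curvature and gradient scale by lifting the domain to a cone. Yang et al. cover all three classes and do not need $D$. Their bounds for curved losses contain $\log T$. Neither work treats gradient variation.

## Appendix B: Omitted Details for Section 2

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Parametrize the segment by arc length as $w_\tau$, with $w_0=u$, and put
$$b(\tau)=\int_0^\tau\ell(\|\nabla f(w_\xi)\|)\,d\xi.$$
The Hessian bound gives $\|\nabla f(w_\tau)-\nabla f(u)\|\le b(\tau)$. Hence $b'\le\ell(a+b)$, and integrating gives $r_a(b(\tau))\le\tau$.

If $\tau\le r_a(s)$, then $b(\tau)\le s$. Concavity of $r_a$ now gives $b(\tau)r_a(s)/s\le r_a(b(\tau))\le\tau$. That is, $b(\tau)\le\bar\ell(a,s)\tau$. ∎

*Proof of Lemma 2.* Assume $s_t>0$. Put $L=\bar\ell_t(\|\nabla f_t(u)\|,s_t)$, $e=(g_t-\nabla f_t(u))/s_t$ and $w_\tau=u+\tau e$. For $0\le\tau<\min\{s_t/L,\rho\}$, integrating Lemma 1 gives
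$$f_t(w_\tau)\le f_t(u)+\tau\langle\nabla f_t(u),e\rangle+L\tau^2/2. \tag{8}$$
This also holds in the second case of Definition 2. There, if the ray first met the boundary at some $\tau_0\le s_t/L$, then (8) would keep $f_t(w_\tau)$ bounded above as $\tau\uparrow\tau_0$, which is impossible.

By convexity, $f_t(w_\tau)\ge f_t(x_t)+\langle g_t,w_\tau-x_t\rangle$. Together with (8), this gives
$$N_t\ge\tau s_t-L\tau^2/2\ge\tau s_t/2.$$
Letting $\tau\uparrow\min\{s_t/L,\rho\}$ yields $s_t^2\le2\max\{L,s_t/\rho\}N_t$. ∎

### B.2 Proof of Theorem 1

**A one-dimensional profile.** For $a\ge0$ and $H>0$, there is a nondecreasing convex $C^2$ function $\phi=\phi_{a,H}$ on $\mathbb R$ with
$$\phi=0\ \text{ on }(-\infty,0],\qquad\phi'=H\ \text{ on }[4r_a(H),\infty),\qquad\phi''\le\tfrac12\ell(a+\phi'). \tag{9}$$
To construct it, take a $C^1$ function $\chi$ with $0\le\chi'\le1/2$ that equals $0$ on $(-\infty,0]$ and $r_a(H)$ on $[4r_a(H),\infty)$. Set $\phi(0)=0$ and $\phi'=r_a^{-1}\circ\chi$. Then $\phi''=\ell(a+\phi')\chi'$, as required.

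Both instances below have $n$ rounds and use independent uniform signs $\epsilon_1,\dots,\epsilon_n$. The domain is
$$\mathcal X=\{x=(x^{(0)},\dots,x^{(n)}):\|x\|\le D/2,\ x^{(0)}\ge0\}.$$

**The smoothness term.** Let $H=G/4$, $\phi=\phi_{G_\star,H}$ and $r=4G/\bar L$. Then $4r_{G_\star}(H)\le r\le D/4$. Take $n=\lfloor D^2/(16r^2)\rfloor\ge D^2/(32r^2)$ and
$$f_t(x)=G_\star x^{(0)}+\phi\big(x^{(0)}+2r-\epsilon_tx^{(t)}\big).$$
Everywhere on $\mathbb R^{n+1}$,
$$G_\star+\phi'\le\|\nabla f_t\|\le G_\star+\sqrt2H\le G,\qquad\|\nabla^2f_t\|=2\phi''\le\ell(\|\nabla f_t\|).$$
The losses are nonnegative on $\mathcal X$ and vanish at $u=(0,2r\epsilon_1,\dots,2r\epsilon_n)\in\mathcal X$. Every gradient at $u$ equals $(G_\star,0,\dots,0)$, so $V_T(u)=0$.

The sign $\epsilon_t$ is independent of $x_t$. Jensen's inequality and monotonicity of $\phi$ give $\mathbb Ef_t(x_t)\ge\phi(2r)\ge Hr$. The expected regret is therefore at least
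$$nHr\ge\frac{HD^2}{32r}=\frac{\bar LD^2}{512}.$$

**The variation term.** Take $n$ so large that $\eta=\sqrt{V/(2n)}\le G_\star$, and let $f_t(x)=-\eta\epsilon_tx^{(t)}$. The variation is $2\eta^2(n-1)\le V$. The learner's expected loss is zero, while the best fixed decision has total loss $-\eta\sqrt n\,D/2=-D\sqrt{V/8}$.

In each instance, some choice of signs attains at least the average regret. ∎

### B.3 Proof of Theorem 2

Let $H=G/2$ and $m=\lceil H^2/(4\lambda^2D^2)\rceil$. Since $H\ge\lambda D$, we have $m+1\le G^2/(\lambda D)^2$. For a horizon $n$ chosen below, let $\mathcal X$ be the ball of radius $D/2$ around the origin in $\mathbb R^{2n}$. Put $c_t=H/(4\lambda(t+m))$.

When the algorithm plays $x_t$, choose a unit vector $\xi_t$ orthogonal to $x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}$, and answer
$$g_t=\lambda\Big(x_t-\sum_{j<t}c_j\xi_j\Big)-H\xi_t .$$
After round $n$, define
$$w_t=\sum_{j=t}^nc_j\xi_j,\qquad u=w_1,\qquad b_t=H\xi_t-\lambda w_t.$$
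Then $g_t=\lambda(x_t-u)-b_t$. Moreover,
$$\|w_t\|^2\le\frac{H^2}{16\lambda^2(t+m-1)}\le\frac{Hc_t}{2\lambda}.$$
The first inequality gives $u\in\mathcal X$. The second gives $\|b_t\|^2=H^2-2H\lambda c_t+\lambda^2\|w_t\|^2\le H^2$. Since $b_t\perp x_t$, it also gives
$$\langle b_t,u-x_t\rangle=Hc_t-\lambda\|w_t\|^2\ge\frac{H^2}{8\lambda(t+m)}. \tag{10}$$
We now exhibit losses consistent with these answers. In both parts, their gradient norms on $\mathcal X$ are at most $\lambda D+H\le G$.

**Part 1.** We may assume that the claimed bound is positive. Then $n=\lfloor\bar L/(128\lambda)\rfloor-m\ge1$. With $\beta_t=\|b_t\|>0$ and $\phi_t=\phi_{0,\beta_t}$, let
$$f_t(x)=\frac\lambda2\|x-u\|^2+\phi_t(\tau_t(x)),\qquad\tau_t(x)=\langle b_t,u-x\rangle/\beta_t .$$
Where $\tau_t\le0$, the Hessian is $\lambda I$. Elsewhere,
$$\|\nabla f_t\|\ge\langle\nabla f_t,-b_t/\beta_t\rangle=\lambda\tau_t+\phi_t'\ge\phi_t',$$
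so (9) gives $\|\nabla^2f_t\|=\lambda+\phi_t''\le\ell(\|\nabla f_t\|)$. Thus $f_t$ is $\ell$-smooth. Also $f_t(u)=0$ and $\nabla f_t(u)=0$, so the problem lies in $\mathcal C(\ell,0,G,0)$.

By (10) and the choice of $n$,
$$\tau_t(x_t)\ge\frac{H}{8\lambda(t+m)}\ge\frac{8G}{\bar L}=8r_0(G)\ge8r_0(\beta_t).$$
Hence $\phi_t'(\tau_t(x_t))=\beta_t$, which shows that $\nabla f_t(x_t)=g_t$. It also follows that
$$f_t(x_t)\ge\frac{\beta_t\tau_t(x_t)}2\ge\frac{G^2}{64\lambda(t+m)}.$$
The claim follows from
$$\sum_{t=1}^n\frac1{t+m}\ge\log\frac{n+m+1}{m+1}\ge\log\frac{\lambda\bar LD^2}{128G^2}.$$

**Part 2.** Take $n=\lfloor V/G^2\rfloor+1$ and $f_t(x)=\frac\lambda2\|x-u\|^2+\langle b_t,u-x\rangle$. These losses are $\ell$-smooth and satisfy $\nabla f_t(x_t)=g_t$. Their variation at every point is at most $4H^2(n-1)\le V$. By (10), the regret is at least
$$\frac{G^2}{32\lambda}\log\Big(1+\frac n{m+1}\Big)\ge\frac{G^2}{32\lambda}\log\Big(1+\frac{\lambda^2D^2V}{G^4}\Big).\qquad∎$$

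## Appendix C: Omitted Details for Section 3

Throughout this appendix, $D=1$. The rescaling $x\mapsto f_t(Dx)$ multiplies gradients by $D$ and multiplies $\lambda$, $L_T(u)$ and $\hat L_T$ by $D^2$. It preserves $\alpha$ and the regret, so the general statements follow.

### C.1 Proof of Lemma 3

Each $F_{t,i}$ is strongly convex. Hence $m_{t,i}$ is concave and continuously differentiable, with gradient $y_{t,i}(h)$. The sum in (4) is jointly convex in $(h,\theta)$ and increases strictly from $0$ to $\infty$ in $\theta$. Its sublevel set at $4K_t$ is the hypograph of $\Theta_t$, so $\Theta_t$ is concave. The implicit function theorem gives differentiability and the identity $\sum_iw_i(\nabla\Theta_t(h)-y_{t,i}(h))=0$. ∎

### C.2 Proof of Theorem 3

**Step 1: the potential.** We prove by induction that, whenever $K_t>0$,
$$\sum_{i\in\mathcal A_t}k_ie^{-m_{t,i}(0)/k_i}\le4K_t\qquad\text{and}\qquad\sum_{i\in\mathcal A_t}k_ie^{-m_{t+1,i}(0)/k_i}\le4K_t. \tag{11}$$
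An expert that first becomes active in round $t$ has $m_{t,i}(0)=0$ and a scale in $(K_{t-1},K_t]$. The scales of all such experts sum to at most $4(K_t-K_{t-1})$. This proves the first inequality in the first round with $K_t>0$. In later rounds, it shows that the first inequality follows from the second inequality of the previous round.

Now assume the first inequality, which says that $\Theta_t(0)\ge0$. Put $\theta=\Theta_t(h_t)$. Concavity gives $\Theta_t(0)\le\theta-\langle h_t,x_t\rangle$, so $\langle h_t,x_t\rangle\le\theta$.

Fix $i\in\mathcal A_t$ and abbreviate $k=k_i$, $A=A_{t,i}$, $\nu=\nu_{t,i}$ and $y_i=y_{t,i}(h_t)$. For $y\in\mathcal X$, put
$$a_i=\langle\tilde v_t,x_t-y_i\rangle,\qquad b=\langle\tilde v_t,y-y_i\rangle.$$
Both types satisfy $M_{t,i}\succeq\tilde v_t\tilde v_t^\top$. Using the optimality of $y_i$, we obtain
$$F_{t+1,i}(y)\ge m_{t,i}(h_t)+\tfrac12\|y-y_i\|_A^2-\theta+(b-a_i)+\tfrac2k(b-a_i)^2+\nu .$$
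We have the three bounds
$$2(b-a_i)^2\ge a_i^2-2b^2,\qquad \frac{2b^2}k\le\tfrac18\|y-y_i\|_A^2,\qquad b\ge-\nu-\tfrac14\|y-y_i\|_A^2 .$$
The middle one uses $\|\tilde v_t\|\le B_{t-1}\le k/4$ and $A\succeq kI$. Substituting them and minimizing over $y$ gives
$$m_{t+1,i}(0)\ge m_{t,i}(h_t)-\theta-a_i+a_i^2/k.$$
Since $|a_i|/k\le1/4$ and $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
$$k_ie^{-m_{t+1,i}(0)/k_i}\le w_i(k_i+a_i),$$
where $w_i$ is evaluated at $h_t$. Finally, $\sum_iw_ik_i=4K_t$ by (4), and $\sum_iw_ia_i=0$ by Lemma 3. This proves (11).

**Step 2: one expert.** Let $i\in\mathcal A_t$ have scale $k$, and let $\tau_k$ be the first round $j$ with $K_j\ge k$. The expert is active throughout $[\tau_k,t]$. If it has type 2, assume also that $k\ge4\sqrt d\,B_T$. We drop the index $i$.

For $j\in[\tau_k,t]$, we have $A_{j+1}-A_j=\frac4kM_j\preceq kI\preceq A_j$. For both types,
$$\operatorname{tr}(A_{j+1}^{-1}M_j)=d\,\tilde v_j^\top A_{j+1}^{-1}\tilde v_j,\qquad\operatorname{tr}M_j=d\|\tilde v_j\|^2 .$$
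For type 1, the first identity holds because $A_{j+1}$ is a multiple of $I$. Therefore
$$\nu_j\le2\tilde v_j^\top A_{j+1}^{-1}\tilde v_j=\frac k{2d}\operatorname{tr}\big(A_{j+1}^{-1}(A_{j+1}-A_j)\big)\le\frac k{2d}\log\frac{\det A_{j+1}}{\det A_j}.$$
We also have
$$\sum_{j\le t}\|\tilde v_j\|^2\le S_{t-1}^2+B_{t-1}^2\le K_t^2/8. \tag{12}$$
Telescoping and applying the AM–GM inequality to the eigenvalues gives
$$\sum_{j=\tau_k}^t\nu_j\le\frac k2\log\Big(1+\frac{K_t^2}{2k^2}\Big)\le k\log\frac{K_t}k+\frac k2\log\frac32 .$$
By (11), $-F_{t+1}(u)\le-m_{t+1}(0)\le k\log(4K_t/k)$. Expand $F_{t+1}(u)$, and use $\|u\|\le1$ and $\log4+\frac12+\frac12\log\frac32<3$. This gives
$$\sum_{j=\tau_k}^t\langle z_j,x_j-u\rangle\le3k+2k\log\frac{K_t}k+\frac2k\sum_{j=\tau_k}^t\|x_j-u\|_{M_j}^2 . \tag{13}$$

**Step 3: all rounds.** Rounds with $K_t=0$ have $z_t=0$. For a dyadic $k$, the rounds with $K_t=k$, if there are any, form an interval starting at $\tau_k$. The type 1 expert of scale $k$ is active on this interval. By (12) and (13), the interval contributes at most $3k+k/4\le4k$ to $\sum_t\langle z_t,x_t-u\rangle$.

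Summing the geometric series, all rounds together contribute at most $8K_T\le64S_T$. Likewise, the rounds with $K_t<k$ contribute at most $4k$.

Now let $k\ge4B_T$ be dyadic. If $k>K_T$, the whole sum is at most $4k$. Otherwise, apply (13) with $t=T$ to the remaining rounds. Since $\tilde v_t$ is $v_t$ times a factor in $[0,1]$, in both cases
$$\sum_{t=1}^T\langle z_t,x_t-u\rangle\le7k+2k\log(1+8S_T/k)+2Q_1/k .$$
If $k\ge4\sqrt d\,B_T$, the type 2 expert gives the same bound with $Q_2$. For a general $k$, rounding up to a power of two at most doubles the first two terms and does not increase the third.

**Step 4: clipping and movement.** By (5),
$$g_t=z_t+(v_t-\tilde v_t)-\gamma_t(x_t-x_{t-1}).$$
We have $\|v_t-\tilde v_t\|\le B_t-B_{t-1}$. The middle term therefore contributes at most $B_T$, which is at most $S_T$ and at most $k$. For the last term, summation by parts gives
$$-\sum_t\gamma_t\langle x_t-x_{t-1},x_t-u\rangle=-\frac P2+\sum_t\frac{\gamma_t}2\big(\|x_{t-1}-u\|^2-\|x_t-u\|^2\big)\le\frac{E-P}2 .$$
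Adding these bounds to those of Step 3 proves the theorem. ∎

### C.3 From the Linearized Bound to Regret

Put $N=\sum_tN_t$ and $Z=N+P$. By definition, $\mathrm{Reg}_T(u)=\sum_t\langle g_t,x_t-u\rangle-N$.

**Lemma 4.** Suppose that $R>0$ satisfies
$$S_T\le3\big(R+\sqrt{RZ}\big). \tag{14}$$
Under tuning (a) or (b), $\mathrm{Reg}_T(u)\le O(\Psi_\kappa(R))+\gamma_T/2$ for the three classes in (6). Under tuning (c), $\mathrm{Reg}_T(u)\le O(\Psi_\kappa(R))$ for convex and strongly convex losses. In the strongly convex case, both statements hold for every $\kappa\ge\hat G$ such that
$$Q_1\le\hat G^2+12\kappa N. \tag{15}$$

*Proof.* Under tunings (a) and (b), we bound $E/2$ by $\gamma_T/2$ and omit this term from the displays below.

Under tuning (c), $E\le\sum_t(S_t-S_{t-1})\|x_t-u\|^2\le S_T$. For any $k>0$, the terms of this sum with $S_t\le k$ add up to at most $k$. The other terms satisfy $S_t-S_{t-1}\le\|v_t\|^2/k$. Hence we also have $E\le k+Q_1/k$.

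*Convex functions.* Theorem 3, (14) and the AM–GM inequality give
$$\mathrm{Reg}_T(u)\le66S_T-Z/2\le O(R).$$

For the two curved classes, take $k=96\kappa$. This is admissible in Theorem 3 because $B_T\le2\hat G$. We show that
$$\mathrm{Reg}_T(u)\le O(\kappa)+4k\log(1+8S_T/k)-Z/4. \tag{16}$$

*Strongly convex functions.* We have $N_t\ge\frac\lambda2\|x_t-u\|^2$, so $Q_1\le8\hat G^2N/\lambda$. Thus the value of $\kappa$ in (6) satisfies (15). For any $\kappa\ge\hat G$ satisfying (15), we have $3Q_1/k\le\kappa+N/2$. This covers the term $2Q_1/k$ in Theorem 3 and the additional term $Q_1/(2k)$ under tuning (c). So (16) holds.

*Exp-concave functions.* Let $\beta=d/\kappa\le\min\{\alpha,1/\hat G\}$ and $q_t=\langle g_t,x_t-u\rangle$, with $q_0=0$. The function $e^{-\beta f_t}$ is concave, and $\log(1+x)\le x-x^2/4$ on $(-1,1]$. Therefore
$$f_t(x_t)-f_t(u)\le\beta^{-1}\log(1+\beta q_t)\le q_t-\beta q_t^2/4,$$
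which means that $N_t\ge\beta q_t^2/4$. Next,
$$\langle v_t,x_t-u\rangle=q_t-q_{t-1}-\langle g_{t-1},x_t-x_{t-1}\rangle .$$
Under tunings (a) and (b), $\|g_{t-1}\|^2\le\hat G\gamma_t$. Hence
$$Q_2\le6d\sum_tq_t^2+3d\hat GP\le24\kappa N+3\kappa P .$$
So $2Q_2/k\le N/2+P/16$, and (16) follows from Theorem 3.

*Completing the proof.* By (14), $S_T\le6(R+Z)$, so $8S_T/k\le(R+Z)/\kappa$. Using $\log(1+x+y)\le\log(1+x)+\sqrt y$ in (16), we obtain
$$\mathrm{Reg}_T(u)\le O(\kappa)+384\Psi_\kappa(R)+384\sqrt{\kappa Z}-Z/4\le O\big(\kappa+\Psi_\kappa(R)\big).$$
If $R\ge\kappa$, then $\kappa\le\Psi_\kappa(R)/\log2$ and we are done. If $R<\kappa$, then $R\le\Psi_\kappa(R)/\log2$ and the convex bound suffices. ∎

### C.4 Proof of Theorem 4

Write $L=L_T(u)$ and $R=R_T(u)$. We have $\|v_1\|\le\hat G$, and for $t\ge2$,
$$\|v_t\|\le\|\nabla f_t(u)-\nabla f_{t-1}(u)\|+s_t+s_{t-1}. \tag{17}$$
Lemma 2 gives $\sum_ts_t^2\le2LN$. By Minkowski's inequality,
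$$S_T\le\hat G+\sqrt{V_T(u)}+\sqrt{8LN}.$$
Hence (14) holds. Under tuning (a),
$$\gamma_T\le\hat G\le\min\{R,\kappa\}\le\Psi_\kappa(R)/\log2 .$$
Lemma 4 now proves the bound for the three classes in (6).

For strongly convex losses, (17) also gives
$$Q_1\le\hat G^2+3\Delta^2\sum_t\|x_t-u\|^2+6\sum_ts_t^2\le\hat G^2+(6\Delta^2/\lambda+12L)N .$$
So the value of $\kappa$ in (7) satisfies (15), and Lemma 4 applies to it as well. ∎

### C.5 Proof of Theorem 5

Let $\delta_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. We first show that, for $t\ge2$,
$$\|v_t\|\le\delta_t+2\hat L_t\|x_t-x_{t-1}\|. \tag{18}$$
Choose $j\in\{t-1,t\}$ to maximize $a=\|g_j\|$. We may assume $a>0$. There are two cases.

- If $\|x_t-x_{t-1}\|>a/\ell_j(2a)$, then $\|v_t\|\le2a\le2\hat L_t\|x_t-x_{t-1}\|$.
- Otherwise, apply Lemma 1 at $x_j$ with $s=a$, and use $\bar\ell_j(a,a)\le\ell_j(2a)$. This gives $\|\nabla f_j(x_t)-\nabla f_j(x_{t-1})\|\le\hat L_t\|x_t-x_{t-1}\|$. Changing the loss at the other endpoint costs at most $\delta_t$.

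This proves (18).

**Tuning (b).** Since $\hat L_{t-1}\le\gamma_t$, inequality (18) gives
$$\|v_t\|\le\delta_t+2\gamma_t\|x_t-x_{t-1}\|+2(\hat L_t-\hat L_{t-1}).$$
By Minkowski's inequality,
$$S_T\le\hat G+\sqrt{V_T}+2\sqrt{\gamma_TP}+2\hat L_T .$$
As $\gamma_T\le\hat G+\hat L_T\le\hat R$, condition (14) holds with $R=\hat R$. Lemma 4 and the bound $\hat G\le\Psi_\kappa(\hat R)/\log2$ prove part 1.

**Tuning (c).** Let $t_0\le T$ be the last round with $S_{t_0-1}<\hat L_T$. It exists because $S_0=0<\hat L_T$. Then $S_{t_0}\le\hat L_T+2\hat G$, and $\gamma_t\ge\hat L_T$ for $t_0<t\le T$. Applying (18) to these later rounds gives
$$S_T\le\hat L_T+2\hat G+\sqrt{V_T}+2\sqrt{\hat L_TP}.$$
Again (14) holds with $R=\hat R$, and Lemma 4 gives the first claim of part 2. The verification of (14) and (15) in Appendix C.4 did not use the tuning, so Lemma 4 also gives the second claim. ∎

## Appendix D: Omitted Details for Section 4

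*Proof of Corollary 1.* Insert $\mu_t$ and $\mu_{t-1}$ into each difference $\nabla f_t(u)-\nabla f_{t-1}(u)$. This gives $\mathbb EV_T(u)\le6\sigma^2+3\Sigma^2$, and therefore
$$\mathbb ER_T(u)\le\sqrt6\,D\sqrt{\sigma^2+\Sigma^2}+D^2\,\mathbb EL_T(u)+D\,\mathbb E\hat G .$$
Theorem 4 holds on almost every sample path. If $\bar\kappa=\infty$, the claim follows from $\Psi_\kappa(R)\le R$.

Otherwise, $(\kappa,R)\mapsto\Psi_\kappa(R)$ is jointly concave, being the perspective of $\log(1+R)$. Jensen's inequality bounds the expected regret by $O(\Psi_{\bar\kappa}(\mathbb ER_T(u)))$. The claim follows because $\Psi_{\bar\kappa}$ is nondecreasing and $\Psi_{\bar\kappa}(cR)\le c\,\Psi_{\bar\kappa}(R)$ for $c\ge1$. ∎
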